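\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Gs}{\widetilde{\mathcal G}_*}
\newcommand{\dloc}{d_{\mathrm{loc}}}
\newcommand{\lwc}{\overset{\mathbb P}{\Rightarrow}}

\title{A Compactness Proof of Local Weak Limits\\ for Equilibrium in Economic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

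\begin{abstract}
Amini and Wu proved that, when sparse economic networks converge locally in
probability, their empirical equilibrium distributions converge in two cases.
In the first, responses are uniformly contractive and the largest absolute
shock has uniformly bounded mean. In the second, responses are bounded,
nonnegative, monotone and nonexpansive, the extremal iterations coalesce at the
limiting root, and equilibria are selected in any measurable way. We give one
short proof of both results under the original hypotheses. The largest value
that a test function takes at the root, over equilibria obeying a prescribed
bound, is upper semicontinuous in the network. Local convergence therefore gives
a one-sided inequality, which becomes a limit when the root value is unique.
The argument needs no continuity of iterates and no truncation estimates.
\end{abstract}

\section{Introduction}

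In many models of production and interbank payments, the state of an agent is a
function of its own shock and of a weighted average of its counterparties'
states. An equilibrium solves all these equations at once. Local weak
convergence describes what a typical agent sees within a bounded distance,
whereas its equilibrium state may depend on agents arbitrarily far away.

\citet[Theorems 4.1 and 4.2]{AW} bridge this gap in a contractive regime and in
a monotone regime. They replace the equilibrium by $k$ rounds of updating, show
that the result is continuous in the network, let the network grow, and then let
$k\to\infty$. Each regime has its own control of the error made in the
replacement.

This suggests a question: \emph{can one pass to the limit in the equilibrium
equations directly?} One can, because each equation has finitely many terms, so
a coordinatewise limit of equilibria is an equilibrium. Given a bound on the
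states, all that remains is to know that the equations on the limiting network
determine the state of the root. In both regimes this takes one inequality.

\subsection{Related Literature}

The model, the topology and the two limit theorems are those of \citet{AW}, who
report a finite-type precursor in \citet{WA}. We know of no other proof of the
general statements. Related limits are obtained by \citet{FLO} for stochastic
recursions on directed random graphs, and by \citet{NT} for Nash equilibria of
sparse network games under a contraction condition.

Deducing convergence from compactness and uniqueness is a classical method. In
economics it appears as upper hemicontinuity of the equilibrium correspondence;
see \citet{HM} and \citet{Green}. For sparse graphs, the closest precedent we
know is the result of \citet{LRW} that Gibbs measures converge locally when the
limiting graph carries only one. \citet{GY} prove local limit theorems for
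default cascades, and their Lemma~2.4 is a compactness criterion for marked
graphs akin to the diagonal extraction below.

Our tools are also standard. The first step of
Proposition~\ref{prop:transfer} is the upper semicontinuity half of the maximum
theorem of \citet{Berge}. The second is the portmanteau inequality
\citep{Billingsley}, obtained from Baire's approximation of a semicontinuous
function by Lipschitz functions. We prove both steps in full. The contraction
inequality and the monotone sandwich, which give uniqueness at the root, are
also used by \citet{AW}.

\subsection{Primary Contributions}

The contribution is a simpler proof. The original argument uses seven auxiliary
results (Propositions 4.4, 4.5, 4.7, 4.8 and Lemmas 4.6, 4.9, A.3 of
\citealp{AW}), followed by an interchange of network size and recursion depth in
each regime. Here one lemma and one proposition serve both regimes, and neither
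mentions iteration, monotonicity or a contraction constant.

Three parts of the original argument become unnecessary. The first is the
induction showing that finite-depth iterates are continuous. The second is the
control of truncation errors, together with the interchange of limits it
supports. The third is the transfer of the shock bound to the limiting network
and the construction of a contractive equilibrium there: existence follows
instead by testing against the constant function~$1$. Beyond elementary analysis
and probability, we use only the fixed-point theorems of Banach and Tarski.
We also recover the qualitative risk limit. The coalescence criteria, random
graph limits and recursion-depth risk bounds in Section~5 of \citet{AW} are
separate results, which we do not revisit.

\smallskip
Sections~\ref{sec:model} and~\ref{sec:local} recall the model and the topology.
Section~\ref{sec:limits} states and proves the limit theorems, and
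Section~\ref{sec:conclusion} gives closing remarks.

\section{Model and Examples}\label{sec:model}

A \emph{network} is a directed graph $G=(V,E)$ with finite out-degrees and the
following marks. A vertex $v$ has a type $\tau_v$ in a Polish space $\cT$, a
shock $\epsilon_v\in\R$, and a response $f_v:\R\to\R$ in a space $\mathsf F$. An
edge $v\to u$ has an exposure $C_{vu}>0$. The update map on $\R^V$ is
\begin{equation}\label{eq:update}
(Ty)_v:=f_v\Bigl(\sum_{u:\,v\to u}W_{vu}y_u+\epsilon_v\Bigr),
\qquad
W_{vu}:=\frac{C_{vu}}{\sum_{w:\,v\to w}C_{vw}},
\end{equation}
where an empty sum is zero. An \emph{equilibrium} is a vector $y\in\R^V$ with
$Ty=y$. There are two choices of $\mathsf F$.
\begin{itemize}
\item For a fixed $L\in[0,1)$, the space $\mathsf F_{\mathrm c}$ consists of the
nondecreasing $L$-Lipschitz functions vanishing at $0$, metrized by locally
uniform convergence.
\item The space $\mathsf F_{\mathrm{ne}}$ consists of the bounded nonnegative
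nondecreasing $1$-Lipschitz functions, with the supremum distance. On this space
$\mathfrak b(f):=\sup_z f(z)$ is continuous.
\end{itemize}
In either space, convergence is at least locally uniform and the limit is
continuous. Hence
\begin{equation}\label{eq:evaluation}
f^m\to f\text{ in }\mathsf F\ \text{ and }\ z^m\to z\text{ in }\R
\quad\Longrightarrow\quad f^m(z^m)\to f(z).
\end{equation}

\begin{example}[Production and payment networks]
Log-linear production corresponds to $f(z)=\alpha z$, which lies in
$\mathsf F_{\mathrm c}$ for $0\le\alpha\le L$. A payment capped at $\bar p>0$
corresponds to $f(z)=\min\{\bar p,\max\{z,0\}\}$, which lies in
$\mathsf F_{\mathrm{ne}}$. Further examples are in \citet[Section~2]{AW}.
\end{example}

\section{Marked Networks and Local Convergence}\label{sec:local}

The \emph{rooted network} $\xi=[G,o]$ is the part of $G$ reachable from the
vertex $o$ along directed paths, with $o$ distinguished. Its vertex set is
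countable. Each retained vertex keeps all its outgoing edges, so an equilibrium
of $G$ restricts to an equilibrium of $[G,o]$.

The \emph{depth-$r$ restriction} of $\xi$ consists of the vertices at directed
distance at most $r$ from $o$ and all edges leaving vertices at distance less
than $r$. Give vertex marks a product metric and exposures the metric
$|\log c-\log c'|$. The cost of a root-preserving isomorphism between the
directed graphs underlying two such restrictions is the largest distance between
corresponding marks, capped at $1$. Let $d_r(\xi,\xi')$ be the least cost, or
$1$ if there is no isomorphism, and put
\[
\dloc(\xi,\xi'):=\sum_{r\ge0}2^{-r-1}d_r(\xi,\xi').
\]
Identifying rooted networks at distance zero gives a metric space $\Gs$.

Let $G_n$ be a random network on $[n]=\{1,\dots,n\}$, with types $\tau_i(n)$ and
shock vector $\epsilon(n)$. Its empirical rooted law is
$\cP_n:=n^{-1}\sum_{i}\delta_{[G_n,i]}$. We abbreviate $\int g\,d\nu$ to
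$\langle\nu,g\rangle$.

\begin{definition}[Local weak convergence in probability]
Let $\cP$ be a nonrandom Borel probability measure on $\Gs$. The notation
$\cP_n\lwc\cP$ means that $\langle\cP_n,g\rangle\to\langle\cP,g\rangle$ in
probability whenever $g:\Gs\to\R$ is bounded and continuous. A rooted network
with law $\cP$ is then called the \emph{limiting network}.
\end{definition}

\section{Equilibrium and Risk Limits}\label{sec:limits}

Given a measurably selected equilibrium $x^\star(n)$ of $G_n$, set
\[
S_n(\varphi):=\frac1n\sum_{i=1}^n\varphi\bigl(\tau_i(n),x_i^\star(n)\bigr).
\]
Each theorem identifies a random variable $x_o^\star$ on the limiting network
such that
\begin{equation}\label{eq:limit}
S_n(\varphi)\xrightarrow{\ \PP\ }\E[\varphi(\tau_o,x_o^\star)]
\qquad\text{for all bounded continuous }\varphi:\cT\times\R\to\R.
\end{equation}
Bounded Lipschitz functions of the state alone give the statements of
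\citet[Theorems 4.1 and 4.2]{AW}, and allowing the type gives their
Corollary~4.10. Moreover, if $o_n$ is uniform on $[n]$ given the network and the
selection, then
$\E[\varphi(\tau_{o_n}(n),x^\star_{o_n}(n))]=\E[S_n(\varphi)]$. Thus
\eqref{eq:limit} and bounded convergence also give
$x^\star_{o_n}(n)\Rightarrow x_o^\star$.

\begin{theorem}[Contractive equilibrium limit; Amini and Wu]\label{thm:c}
Suppose that
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item the response space is $\mathsf F_{\mathrm c}$, for some $L\in[0,1)$;
\item $M_\epsilon:=\sup_n\E\|\epsilon(n)\|_\infty<\infty$;
\item $\cP_n\lwc\cP$.
\end{enumerate}
Then $G_n$ has exactly one equilibrium $x^\star(n)$. Almost surely, the limiting
network has exactly one bounded equilibrium $x^\star$, and $T^k0\to x^\star$
uniformly. The convergence \eqref{eq:limit} holds, and
$x^\star_{o_n}(n)\Rightarrow x_o^\star$.
\end{theorem}

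In the second regime the finite networks may have many equilibria.

\begin{theorem}[Monotone nonexpansive equilibrium limit; Amini and Wu]
\label{thm:ne}
Suppose that
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item $\cP_n\lwc\cP$;
\item the response space is $\mathsf F_{\mathrm{ne}}$;
\item on the limiting network, $(T^kB)_o-(T^k0)_o\to0$ almost surely, where
$B_v:=\mathfrak b(f_v)$.
\end{enumerate}
Then $G_n$ has a least and a greatest equilibrium. Almost surely, $(T^k0)_o$ and
$(T^kB)_o$ converge to the same value $x_o^\star$. Whichever measurable
equilibrium $x^\star(n)$ of $G_n$ is selected, \eqref{eq:limit} holds and
$x^\star_{o_n}(n)\Rightarrow x_o^\star$.
\end{theorem}

We first prove a convergence criterion common to both theorems, and then check
its hypotheses in each regime.

\subsection{Compactness and Root Uniqueness}\label{subsec:compact}

Fix a continuous function $b:\mathsf F\to[0,\infty)$. Call an equilibrium $y$
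\emph{$b$-bounded} if $|y_v|\le b(f_v)$ at every vertex. We shall take $b$
constant in the contractive regime and $b=\mathfrak b$ in the other.

\begin{lemma}[Limits of equilibria]\label{lem:compact}
Let $\dloc(\xi_m,\xi)\to0$, and let $y^m$ be a $b$-bounded equilibrium of
$\xi_m$. Then $\xi$ has a $b$-bounded equilibrium $y$ such that $y^m_o\to y_o$
along a subsequence.
\end{lemma}

\begin{proof}
Since $d_r\le2^{r+1}\dloc$, there are radii $r_m\to\infty$ with
$d_{r_m}(\xi_m,\xi)\to0$. For large $m$, identify the depth-$r_m$ restrictions
of $\xi_m$ and $\xi$ by an isomorphism of least cost. Each vertex $v$ of $\xi$
is then eventually a vertex of $\xi_m$ with the same out-neighbors, and the
marks of $\xi_m$ satisfy $\epsilon_v^m\to\epsilon_v$, $f_v^m\to f_v$ and
$C_{vu}^m\to C_{vu}>0$. In particular $W^m_{vu}\to W_{vu}$.

We have $|y_v^m|\le b(f_v^m)\to b(f_v)$, and $\xi$ has countably many vertices.
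A diagonal extraction therefore gives a subsequence along which every $y_v^m$
converges to some $y_v$ with $|y_v|\le b(f_v)$. The sum in
\[
y_v^m=f_v^m\Bigl(\sum_{u:\,v\to u}W^m_{vu}y^m_u+\epsilon^m_v\Bigr)
\]
is finite, so \eqref{eq:evaluation} yields $y_v=(Ty)_v$.
\end{proof}

Applied to constant sequences, the lemma shows that rooted networks at distance
zero have the same set of root values of $b$-bounded equilibria. This set is
thus well defined on $\Gs$.

\begin{proposition}[Root uniqueness implies convergence]\label{prop:transfer}
Assume that $\cP_n\lwc\cP$ and that, $\cP$-almost surely, any two $b$-bounded
equilibria agree at the root. Let $x^\star(n)$ be a measurable equilibrium of
$G_n$, let $A_n$ be the event that it is $b$-bounded, and assume
$\inf_n\PP(A_n)>0$. Then the limiting network almost surely has a $b$-bounded
equilibrium, its root value $x_o^\star$ is a random variable, and
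\begin{equation}\label{eq:twosided}
\PP\bigl(A_n\cap\{|S_n(\varphi)-\E[\varphi(\tau_o,x_o^\star)]|>\delta\}\bigr)
\longrightarrow0
\end{equation}
for all $\delta>0$ and all bounded continuous $\varphi:\cT\times\R\to\R$.
\end{proposition}

\begin{proof}
After an affine change we may assume $0\le\varphi\le1$. With
$\sup\varnothing:=0$, define
\[
h_\varphi(\xi):=\sup\{\varphi(\tau_o,y_o):
y\text{ is a $b$-bounded equilibrium of }\xi\}.
\]

\noindent\textbf{Step 1: $h_\varphi$ is upper semicontinuous.}
As $h_\varphi\ge0$, it suffices to show that $\xi_m\to\xi$ and
$h_\varphi(\xi_m)>a\ge0$ for all $m$ imply $h_\varphi(\xi)\ge a$. Choose
$b$-bounded equilibria $y^m$ of $\xi_m$ with $\varphi(\tau_o^m,y_o^m)>a$. The
root types converge, so the equilibrium $y$ from Lemma~\ref{lem:compact}
satisfies $\varphi(\tau_o,y_o)\ge a$.

\smallskip
\noindent\textbf{Step 2: A one-sided bound.}
For $j\ge1$, the function
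$g_j(\xi):=\sup_{\xi'}\{h_\varphi(\xi')-j\,\dloc(\xi,\xi')\}$ is $j$-Lipschitz.
Points farther than $1/j$ from $\xi$ contribute negative values, so
\[
0\le h_\varphi(\xi)\le g_j(\xi)
\le\sup\{h_\varphi(\xi'):\dloc(\xi,\xi')\le1/j\}\le1.
\]
By Step~1, $g_j\to h_\varphi$ pointwise. Hence $h_\varphi$ is Borel, and bounded
convergence gives a $j$ with
$\langle\cP,g_j\rangle<\langle\cP,h_\varphi\rangle+\delta$. On $A_n$, the vector
$x^\star(n)$ restricts to a $b$-bounded equilibrium of each $[G_n,i]$, whence
$S_n(\varphi)\le\langle\cP_n,h_\varphi\rangle\le\langle\cP_n,g_j\rangle$. The
last quantity tends to $\langle\cP,g_j\rangle$ in probability. Therefore
\begin{equation}\label{eq:onesided}
\PP\bigl(A_n\cap\{S_n(\varphi)>\langle\cP,h_\varphi\rangle+\delta\}\bigr)
\longrightarrow0\qquad\text{for every }\delta>0.
\end{equation}

\smallskip
\noindent\textbf{Step 3: Testing with $1$, $\varphi$ and $1-\varphi$.}
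The function $h_1$ is the indicator that a $b$-bounded equilibrium exists. Since
$S_n(1)=1$ and $\inf_n\PP(A_n)>0$, \eqref{eq:onesided} forces
$\langle\cP,h_1\rangle=1$. This proves existence. By root uniqueness,
$h_\varphi=\varphi(\tau_o,x_o^\star)$ almost surely, for every $\varphi$. The
choice $\varphi(t,z)=1/(1+e^{-z})$ shows that $x_o^\star$ agrees almost surely
with a Borel function of $\xi$. Finally, \eqref{eq:onesided} for $\varphi$ and
for $1-\varphi$ gives \eqref{eq:twosided}.
\end{proof}

\subsection{Contractive Equilibria}

Contraction supplies root uniqueness, and the shock assumption supplies the
bound on the states.

\begin{proof}[Proof of Theorem~\ref{thm:c}]
The weights leaving a vertex sum to at most one. On any network, bounded vectors
$y,y'$ therefore satisfy
\[
\|Ty-Ty'\|_\infty\le L\|y-y'\|_\infty.
\]
So there is at most one bounded equilibrium, and if $y$ is one, then
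$\|T^k0-y\|_\infty\le L^k\|y\|_\infty$. A contraction of $\R^n$ has a fixed
point by Banach's theorem. Thus $x^\star(n)$ exists, and it is measurable as the
limit of $T^k0$. Since the responses vanish at zero,
$\|x^\star(n)\|_\infty\le L(\|x^\star(n)\|_\infty+\|\epsilon(n)\|_\infty)$, and so
\[
\E\|x^\star(n)\|_\infty\le c:=\frac{LM_\epsilon}{1-L}.
\]

Take $b\equiv K$ with $K>c$. Markov's inequality gives $\PP(A_n^c)\le c/K<1$.
By Proposition~\ref{prop:transfer}, the limiting network almost surely has a
bounded equilibrium $x^\star$, which by uniqueness does not depend on $K$, and
\[
\limsup_{n\to\infty}
\PP\bigl(|S_n(\varphi)-\E[\varphi(\tau_o,x_o^\star)]|>\delta\bigr)\le c/K.
\]
As $K$ is arbitrarily large, \eqref{eq:limit} follows.
\end{proof}

\subsection{Monotone Bounds and Equilibrium Selection}

Here the bound on the states is automatic, and coalescence supplies root
uniqueness. We use the theorem of \citet{Tarski}: an order-preserving map of a
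complete lattice into itself has a least and a greatest fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:ne}]
On any network, $T$ preserves the coordinatewise order and maps $\R^V$ into the
complete lattice $\prod_v[0,B_v]$. Hence least and greatest equilibria exist,
and every equilibrium $y$ satisfies $0\le y\le B$. Applying $T^k$ gives
\[
(T^k0)_o\le y_o\le(T^kB)_o\qquad\text{for all }k\ge0.
\]
On the almost sure event in (B3), both bounds converge to $y_o$. Their common
limit $x_o^\star$ is thus the root value of every equilibrium. Now
Proposition~\ref{prop:transfer} applies with $b=\mathfrak b$ and $\PP(A_n)=1$,
and gives \eqref{eq:limit}.
\end{proof}

\begin{remark}[Scope]
Section~\ref{subsec:compact} uses the responses only through
\eqref{eq:evaluation} and the continuity of $b$. The proofs therefore remain
valid if monotonicity is dropped from $\mathsf F_{\mathrm c}$, or if the
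Lipschitz condition in $\mathsf F_{\mathrm{ne}}$ is weakened to continuity.
Condition (A2) may be weakened to tightness of $\|\epsilon(n)\|_\infty$, which
still gives $\sup_n\PP(A_n^c)\to0$ as $K\to\infty$. Under (A2) itself, letting
$K\downarrow c$ gives the deterministic bound
$\|x^\star\|_\infty\le LM_\epsilon/(1-L)$ almost surely.
\end{remark}

\subsection{Risk Functionals of the Sampled Output}

For a continuous loss map $\ell:\cT\times\R\to\R$, let $\eta_n$ be the empirical
law of the losses $\ell(\tau_i(n),x_i^\star(n))$, and let $\eta$ be the law of
$\ell(\tau_o,x_o^\star)$. The risk limit of \citet{AW} follows from
\eqref{eq:limit} by continuous mapping, as in their paper.

\begin{corollary}[Loss-law and risk convergence]
Under the hypotheses of Theorem~\ref{thm:c} or Theorem~\ref{thm:ne}, $\eta_n$
converges weakly in probability to $\eta$. Let $\varrho$ be a real functional on
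a class of laws containing $\eta$ and, almost surely, each $\eta_n$. If
$\varrho$ is weakly continuous at $\eta$ and each $\varrho(\eta_n)$ is
measurable, then $\varrho(\eta_n)\to\varrho(\eta)$ in probability.
\end{corollary}

\begin{proof}
Use \eqref{eq:limit} with $\varphi=g\circ\ell$, where $g$ is bounded and
continuous. A basic weak neighborhood of $\eta$ is specified by finitely many
such $g$, so it contains $\eta_n$ with probability tending to one. Both claims
follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two equilibrium limit theorems rest on the same fact: equilibria obeying a
continuous bound have subsequential limits that are again equilibria. Under
local convergence in probability, uniqueness at the limiting root then
identifies the limit of their empirical distributions. Contraction and
coalescence are two ways to check this uniqueness, and
Proposition~\ref{prop:transfer} applies equally when it is established by other
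means. Like the original proof, the argument gives no rate in the network size.

\begin{thebibliography}{99}

\bibitem[Amini and Wu(2026)]{AW}
Hamed Amini and Zhecheng Wu.
Local weak limits for equilibrium and risk in economic networks.
arXiv:2609.27107, 2026.

\bibitem[Berge(1963)]{Berge}
Claude Berge.
\emph{Topological Spaces}.
Oliver and Boyd, Edinburgh and London, 1963.

\bibitem[Billingsley(1999)]{Billingsley}
Patrick Billingsley.
\emph{Convergence of Probability Measures}.
Wiley, New York, second edition, 1999.

\bibitem[Fraiman et~al.(2023)]{FLO}
Nicolas Fraiman, Tzu-Chi Lin, and Mariana Olvera-Cravioto.
Stochastic recursions on directed random graphs.
\emph{Stochastic Processes and their Applications}, 166:104055, 2023.

\bibitem[Green(1984)]{Green}
Edward J. Green.
Continuum and finite-player noncooperative models of competition.
\emph{Econometrica}, 52(4):975--993, 1984.

\bibitem[Guo and Yan(2025)]{GY}
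Yucheng Guo and Qinxin Yan.
Particle systems with local interactions via hitting times and cascades on
graphs. arXiv:2505.18448, 2025.

\bibitem[Hildenbrand and Mertens(1972)]{HM}
Werner Hildenbrand and Jean-Fran\c{c}ois Mertens.
Upper hemi-continuity of the equilibrium-set correspondence for pure exchange
economies. \emph{Econometrica}, 40(1):99--108, 1972.

\bibitem[Lacker et~al.(2023)]{LRW}
Daniel Lacker, Kavita Ramanan, and Ruoyu Wu.
Local weak convergence for sparse networks of interacting processes.
\emph{The Annals of Applied Probability}, 33(2):843--888, 2023.

\bibitem[Neuman and Tuschmann(2026)]{NT}
Eyal Neuman and Sturmius Tuschmann.
Stochastic games on large sparse graphs.
arXiv:2602.15557, 2026.

\bibitem[Tarski(1955)]{Tarski}
Alfred Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\bibitem[Wu and Amini(2026)]{WA}
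Zhecheng Wu and Hamed Amini.
Local approximation of systemic risk in large sparse economic networks.
In \emph{IEEE Conference on Computational Intelligence in Financial Engineering
and Economics (CIFEr)}, 2026.

\end{thebibliography}
\end{document}
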